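\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title[Inefficient strong equilibria]
{Inefficient Strong Equilibria of the Max $k$-Cut Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the max $k$-cut game every vertex of a graph picks one of $k$ colors and
earns the weight of its edges to differently colored neighbors. We study how far
a strong equilibrium can be from an optimal coloring. The worst ratio $\rho_k$
between their cut values was known to lie between $1+\frac1{2k-2}$ and
$1+\frac{1+o(1)}{k}$, and the lower bound is exact for $k=2$. We prove that it is
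exact for no other $k$, and that even its leading constant is too small: for
every $k\ge3$,
\[
\rho_k\ \ge\ 1+\max\Big\{\frac1{\sqrt2\,k},\ \frac2{3(k-1)}\Big\}.
\]
In particular $\rho_3\ge4/3$, while the known upper bound is $11/8$. The examples
are unweighted and $k$-colorable, and have maximum degree less than $2k$. For
unweighted graphs with this degree bound we also prove the upper bound
$1+\frac{3}{4(k-1)}$, so on that class the leading constant lies between
$1/\sqrt2$ and $3/4$. The exact value of $\rho_k$ remains open.
\end{abstract}

\maketitle

\section{Introduction}

In the max $k$-cut problem, the vertices of a graph must be colored with $k$
colors so that as many edges as possible join different colors. The problem is
NP-hard \cite{Karp}. It models, among other things, the assignment of $k$
channels to transmitters, where an edge joins two transmitters that disturb each
other when they share a channel.

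The \emph{max $k$-cut game} arises when each vertex chooses its own color and
cares only about its own edges. A coloring is a \emph{Nash equilibrium} (NE) if no
vertex gains by changing color alone. It is a \emph{strong equilibrium} (SE)
\cite{Aumann} if no group of vertices can change colors so that all its members
gain. The central question about the game is whether players who can cooperate in
this way reach a social optimum without a regulator.

The question has two directions. The first is whether optimal colorings are
stable. They are strong equilibria when $k=2$ \cite{GM09}. On unweighted graphs
and for any $k$, Carosi, Fioravanti, Gual\`a and Monaco \cite{CFGM} showed that
they resist coalitions of at most five players, and that they resist all
coalitions if the maximum degree is less than $2k$. Garuglieri, Madeo, Mocenni,
Palma and Rinaldi \cite{GMMPR} raised five to seven. They conjectured, as did
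\cite{CFGM}, that no size bound is needed, and they proposed defective colorings
as a tool. Gogoi \cite{Gogoi} has recently disproved the conjecture for every
$k\ge3$.

This paper concerns the other direction: how close to optimal must a strong
equilibrium be? The \emph{strong price of anarchy} $\rho_k$ is the supremum of the
ratio between the optimal cut value and the cut value of an SE. For Nash
equilibria the corresponding ratio is $1+\frac1{k-1}$ \cite{Hoefer,KPR}. The work
of Gourv\`es and Monnot \cite{GM09,GM10} and of Feldman and Friedler \cite{FF}
gives
\begin{equation}\label{eq:known}
1+\frac1{2(k-1)}\ \le\ \rho_k\ \le\ 1+\frac{2k-3}{2(k-1)^2}.
\end{equation}
Both sides equal $3/2$ when $k=2$. To our knowledge, these are the best previous
bounds for $k\ge3$. They allow two very different answers. If the lower bound were
exact, cooperation would halve the worst-case loss for every number of colors. If
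the upper bound were exact, cooperation would be of almost no use when there are
many colors.

\medskip\noindent\textbf{Our results.}
We rule out the first answer, both for each $k\ge3$ and asymptotically.

\begin{itemize}
\item For every $k\ge3$ there is an unweighted $k$-colorable graph on fewer than
$9k$ vertices with an SE of ratio greater than $1+\frac1{\sqrt2k}$
(Theorem~\ref{thm:main}).
\item For every $k\ge3$ there are unweighted $k$-colorable graphs with strong
equilibria whose ratio tends to $1+\frac2{3(k-1)}$ (Theorem~\ref{thm:chain}). This
bound is the better one for $k\le17$. For $k=3$ it shrinks the interval
\eqref{eq:known} from $[5/4,\,11/8]$ to $[4/3,\,11/8]$.
\item An SE in which every vertex has at most $d$ neighbors of its own color has
ratio at most $1+\frac{2d+1}{(2d+2)(k-1)}$, also on weighted graphs
(Theorem~\ref{thm:upper}).
\end{itemize}

All our examples have maximum degree less than $2k$, the range in which
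\cite{CFGM} guarantees that every optimal coloring is an SE. For unweighted graphs
in this range, the three results determine the excess of the strong price of
anarchy over $1$ within a factor $9/8$ for every $k\ge3$, and within a factor
$1.07$ for large $k$ (Corollary~\ref{cor}). We do not determine $\rho_k$ exactly,
and we do not improve the upper bound in \eqref{eq:known} for unrestricted graphs.

The easy way to keep a vertex from taking a color is to give it a neighbor of that
color which is already known not to move. An edge used in this way restrains only
one of its ends, and this leads to the lower bound in \eqref{eq:known}. In our
graphs a constant fraction of the edges restrain both ends. Stability comes instead
from a pigeonhole argument on pairs of cliques that are forced to use the same set
of colors.

Section 2 fixes the notation and gives a small example. Section 3 contains the two
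constructions, and Section 4 the upper bound. Section 5 discusses open problems.

\section{Preliminaries}

Let $G=(V,E)$ be a finite simple graph with at least one edge and positive edge
weights. It is \emph{unweighted} if all weights are $1$. Let $K=\{1,\dots,k\}$,
with $k\ge2$, be the set of colors. A \emph{coloring} $\sigma$ assigns a color
$\sigma_v\in K$ to every vertex $v$. For $X\subseteq V$ we write $\sigma(X)$ for
the set of colors used on $X$.

An edge is a \emph{conflict} of $\sigma$ if its ends have the same color, and a
\emph{cut edge} otherwise. We denote the total weight of the cut edges by
$S(\sigma)$, and that of the conflicts by $M(\sigma)$. The maximum of $S$ over all
colorings is $\OPT(G)$, and the \emph{ratio} of $\sigma$ is $\OPT(G)/S(\sigma)$.
Clearly
\begin{equation}\label{eq:ratio}
\frac{\OPT(G)}{S(\sigma)}\ \le\ 1+\frac{M(\sigma)}{S(\sigma)},
\quad\text{with equality if $G$ is $k$-colorable.}
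\end{equation}

The \emph{cost} $c_v(\sigma)$ is the weight of the conflicts at $v$. The payoff of
$v$ is its weighted degree minus its cost, so $v$ gains exactly when its cost
decreases. A nonempty \emph{coalition} $C\subseteq V$ \emph{strongly deviates}
from $\sigma$ to $\gamma$ if $C=\{v:\gamma_v\ne\sigma_v\}$ and
$c_v(\gamma)<c_v(\sigma)$ for all $v\in C$. A coloring is an SE if no coalition
strongly deviates from it. Allowing members who keep their color would give the
same notion, since such members can be left out. Every SE is an NE. We let
$\rho_k$ be the supremum of the ratios of all strong equilibria of all graphs.

The \emph{conflict graph} of $\sigma$ has vertex set $V$, and its edges are the
conflicts. Its maximum degree, counted without weights, is the \emph{defect} of
$\sigma$ \cite{CCW}. A set of vertices is \emph{rainbow} if its colors are pairwise
distinct. To \emph{bar} a color $i\ne\sigma_v$ at $v$ means to add a new vertex of
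color $i$ whose only neighbor is $v$. The new vertex has cost $0$.

\begin{example}\label{ex}
Five transmitters share three channels. Transmitters $x,a,b$ interfere pairwise;
$x$ uses channel $1$, and $a,b$ both use channel $2$. Channel $3$ is barred at $a$
and at $b$ by the two remaining transmitters. Only $a$ and $b$ have anything to
gain, and each of them has, on every other channel, a neighbor that will never
move. So the assignment is an SE. It cuts $4$ edges, although all $5$ can be cut.
The ratio $5/4$ is the lower bound in \eqref{eq:known} for $k=3$.
\end{example}

\section{Inefficient strong equilibria in unweighted graphs}

All graphs in this section are unweighted, and the equilibria have defect one. We
begin with the properties of such colorings that both constructions use.

\begin{lemma}\label{lem:basic}
Let $\sigma$ be a coloring of defect at most one of an unweighted graph, and let
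$C$ strongly deviate from $\sigma$ to $\gamma$.
\begin{enumerate}
\item[(i)] If $u,v$ are adjacent and $\gamma_u=\gamma_v$, then $u,v\notin C$, and
hence $\sigma_u=\sigma_v$.
\item[(ii)] A clique that is rainbow in $\sigma$ is rainbow in $\gamma$.
\item[(iii)] If the color $i$ is barred at $v$, then $\gamma_v\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every member of $C$ has cost $1$ in $\sigma$ and cost $0$ in $\gamma$. This gives
(i), and (ii) follows from (i). A vertex $u$ that bars $i$ at $v$ has cost $0$, so
$u\notin C$ and $\gamma_u=i$. Since $\sigma_u\ne\sigma_v$, part (i) gives
$\gamma_v\ne i$.
\end{proof}

\subsection{The main construction}

For an integer $g\ge0$, the \emph{double clique} $T(g)$ consists of two disjoint
cliques
\[
A=\{a_1,\dots,a_g\},\qquad B=\{b_1,\dots,b_g\},
\]
called its \emph{rows}, together with the edges $a_ib_j$ for all $i\le j$. The
edges between the rows form the well-known half graph. A coloring of $T(g)$ is
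\emph{aligned} if each row is rainbow and $a_i,b_i$ have the same color for every
$i$. An aligned coloring has $g$ conflicts and $3\binom g2$ cut edges. Every vertex
of $T(g)$ has degree at most $2g-1$.

One extra color removes all $g$ conflicts. Indeed, the coloring
\begin{equation}\label{eq:shift}
a_i\mapsto i,\qquad b_j\mapsto j+1
\end{equation}
is proper, because $a_{j+1}$ and $b_j$ are not adjacent. The next lemma shows that,
without an extra color, no vertex of $T(g)$ can take part in a strong deviation.

\begin{lemma}\label{lem:rigid}
Under the assumptions of Lemma~\ref{lem:basic}, suppose that the graph contains a
copy of $T(g)$, with rows $A$ and $B$, on which $\sigma$ is aligned. If
$\gamma(A)=\gamma(B)$, then no vertex of this copy belongs to $C$.
\end{lemma}

\begin{proof}
Both rows are rainbow in $\gamma$ by Lemma~\ref{lem:basic}(ii). So there is a
permutation $p$ of $\{1,\dots,g\}$ such that $a_i$ and $b_{p(i)}$ have the same
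color in $\gamma$. Suppose that $p(i)>i$ for some $i$. Then these two vertices are
adjacent and have different colors in $\sigma$, contrary to
Lemma~\ref{lem:basic}(i). Thus $p(i)\le i$ for all $i$, and $p$ is the identity.
Now, for every $i$, the adjacent vertices $a_i,b_i$ have the same color in
$\gamma$. By Lemma~\ref{lem:basic}(i), neither is in $C$.
\end{proof}

Let $k\ge3$, put $m=k-2$, and write $m=s+g$ with integers $s\ge1$ and $g\ge0$. We
define a graph $G(s,g)$ and a coloring $\sigma$ as follows.
\begin{enumerate}
\item Take one \emph{lower} copy of $T(s)$, with rows $R_1$ and $R_2$. Give it an
aligned coloring with the colors $1,\dots,s$.
\item Take two \emph{upper} copies $U_1,U_2$ of $T(g)$. Give each an aligned
coloring with the colors $s+1,\dots,m$.
\item For $h=1,2$, join every vertex of $R_h$ to every vertex of $U_h$.
\item Bar the colors $k-1$ and $k$ at every vertex of the three copies.
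\end{enumerate}
The only conflicts are the edges $a_ib_i$ of the three copies, so $\sigma$ has
defect one.

\begin{prop}\label{prop:se}
The coloring $\sigma$ is a strong equilibrium of $G(s,g)$.
\end{prop}

\begin{proof}
Suppose that $C$ strongly deviates from $\sigma$ to $\gamma$. The barring vertices
have cost $0$ and are not in $C$. By Lemma~\ref{lem:basic}(iii), $\gamma$ uses only
the colors $1,\dots,m$ on the three copies.

Fix $h\in\{1,2\}$, and let $A,B$ be the rows of $U_h$. The sets $R_h\cup A$ and
$R_h\cup B$ are cliques of size $m$ that are rainbow in $\sigma$. By
Lemma~\ref{lem:basic}(ii), each of them receives every color $1,\dots,m$ exactly
once in $\gamma$. Therefore
\begin{equation}\label{eq:palette}
\gamma(A)=\{1,\dots,m\}\setminus\gamma(R_h)=\gamma(B).
\end{equation}
By Lemma~\ref{lem:rigid}, no vertex of $U_h$ is in $C$.

It follows that $\gamma(A)=\{s+1,\dots,m\}$, and then \eqref{eq:palette} gives
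$\gamma(R_h)=\{1,\dots,s\}$. This holds for both values of $h$, so
$\gamma(R_1)=\gamma(R_2)$. By Lemma~\ref{lem:rigid} again, no vertex of the lower
copy is in $C$. Hence $C$ is empty, a contradiction.
\end{proof}

\begin{prop}\label{prop:count}
Put $r=s+2g$. The graph $G(s,g)$ is connected and $k$-colorable. It has $6r$
vertices and maximum degree at most $2k-3$. Moreover,
\[
M(\sigma)=r,\qquad S(\sigma)=m^2+\frac{r^2}{2}+\frac{5r}{2}.
\]
\end{prop}

\begin{proof}
The graph is connected because $s\ge1$. Using \eqref{eq:shift}, color the lower
copy properly with $s+1$ colors, and each upper copy with the other $g+1$ colors.
This is possible because $(s+1)+(g+1)=k$, and no edge joins $U_1$ to $U_2$. Give
each barring vertex any color different from that of its neighbor. The result is a
proper $k$-coloring.

The three copies have $2r$ vertices in total, so there are $4r$ barring vertices.
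A lower vertex has degree at most $(2s-1)+2g+2=2k-3$. An upper vertex has degree at
most $(2g-1)+s+2\le2k-3$.

There are $s+2g=r$ conflicts. Counting the cut edges created in the four steps of
the construction gives
\begin{align*}
S(\sigma)&=3\binom s2+6\binom g2+4sg+4r\\
&=\frac32s^2+4sg+3g^2+\frac52r
=(s+g)^2+\frac{(s+2g)^2}{2}+\frac52r. \qedhere
\end{align*}
\end{proof}

Our main result follows by balancing the two levels.

\begin{theorem}\label{thm:main}
For every $k\ge3$ there is a connected, unweighted, $k$-colorable graph, with fewer
than $9k$ vertices and maximum degree at most $2k-3$, that has a strong equilibrium
of defect one and ratio greater than $1+\frac1{\sqrt2\,k}$.
\end{theorem}

\begin{proof}
Let $m=k-2$, and let $r$ be the integer nearest to $\sqrt2\,m$. Then
$m\le r\le\sqrt2m+\frac12<2m$. Put $s=2m-r\ge1$ and $g=r-m\ge0$, so that $s+g=m$
and $s+2g=r$. We apply Propositions~\ref{prop:se} and~\ref{prop:count} to $G(s,g)$.
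The number of vertices is $6r<9k$, and
\begin{align*}
\frac{S(\sigma)}{M(\sigma)}
&=\frac{m^2}{r}+\frac r2+\frac52
=\sqrt2\,m+\frac{(r-\sqrt2\,m)^2}{2r}+\frac52\\
&\le\sqrt2\,k-2\sqrt2+\frac18+\frac52\ <\ \sqrt2\,k .
\end{align*}
Since the graph is $k$-colorable, \eqref{eq:ratio} holds with equality, and the
claim follows.
\end{proof}

\subsection{A construction for few colors}

The graph $G(s,g)$ bars two colors everywhere, which is expensive when $k$ is
small. For such $k$ it is better to link many smaller blocks into a chain.

Let $k\ge3$. A \emph{block} consists of a clique $\{a_1,\dots,a_{k-1}\}$ and further
vertices $b_2,\dots,b_{k-1}$, where $b_j$ is adjacent exactly to $a_1,\dots,a_j$.
Take $N\ge1$ blocks, and mark the vertices of the $t$-th with a superscript $t$. For
$t<N$, identify $b_2^t$ with $a_1^{t+1}$. We call these $N-1$ vertices
\emph{joints}.

Choose permutations $\lambda_1,\dots,\lambda_N$ of $K$ such that
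\[
\lambda_{t+1}(1)=\lambda_t(2),\qquad \lambda_{t+1}(k)=\lambda_t(1)
\qquad(t<N).
\]
Let $\sigma$ give the color $\lambda_t(i)$ to $a_i^t$ and, for $i\ge2$, to $b_i^t$.
The first equation makes this consistent at the joints. The conflicts are the edges
$a_j^tb_j^t$. Thus $a_1^1$ has cost $0$ and every other vertex has cost $1$.

For a vertex $v$ of block $t$, let $D_t(v)$ be the set of colors other than
$\sigma_v$ that occur on its neighbors in that block. Explicitly,
\[
D_t(a_i^t)=\lambda_t\big(\{1,\dots,k-1\}\setminus\{i\}\big),\qquad
D_t(b_j^t)=\lambda_t\big(\{1,\dots,j-1\}\big).
\]
For the joint $v=b_2^t=a_1^{t+1}$ we have $D_t(v)=\{\lambda_{t+1}(k)\}$. So
$D_t(v)$ and $D_{t+1}(v)$ partition $K\setminus\{\sigma_v\}$.

Finally, at each vertex $v$ of cost $1$, bar every color other than $\sigma_v$ that
lies in none of the sets $D_t(v)$. Call the resulting graph $H(k,N)$.

\begin{prop}\label{prop:chain}
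The coloring $\sigma$ is a strong equilibrium of $H(k,N)$.
\end{prop}

\begin{proof}
Suppose that $C$ strongly deviates from $\sigma$ to $\gamma$. By
Lemma~\ref{lem:basic}(iii), every $v\in C$ satisfies $\gamma_v\in D_t(v)$ for some
block $t$ containing $v$, and this block is unique. We say that $v$ \emph{moves in}
block $t$. A block is \emph{active} if some vertex moves in it. At least one block
is active.

We claim that every active block contains a vertex that moves in another block.
Suppose that the active block $t$ does not, and drop the index $t$. Then the clique
$\{a_1,\dots,a_{k-1}\}$ uses only the colors $\lambda(1),\dots,\lambda(k-1)$ in
$\gamma$. By Lemma~\ref{lem:basic}(ii), $\gamma$ permutes these colors among the
vertices of the clique. There are two cases.

\begin{itemize}
\item \emph{No $a_i$ belongs to $C$.} Then some $b_j$ moves in the block, to a color
$\lambda(i)$ with $i<j$. It has the same color as its neighbor $a_i$ in $\gamma$,
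contrary to Lemma~\ref{lem:basic}(i).

\item \emph{Some $a_i$ belongs to $C$.} Let $j$ be the largest index with
$a_j\in C$. Then $\gamma$ permutes the colors $\lambda(1),\dots,\lambda(j)$ among
$a_1,\dots,a_j$, and the color $\lambda(j)$ goes to some $a_i\in C$ with $i<j$. In
particular $j\ge2$. The neighbor $b_j$ of $a_i$ cannot keep the color $\lambda(j)$,
so it moves to one of $\lambda(1),\dots,\lambda(j-1)$. In $\gamma$ this color is held
by one of $a_1,\dots,a_j$, all of which are adjacent to $b_j$. This again contradicts
Lemma~\ref{lem:basic}(i).
\end{itemize}

The claim is proved. For each active block, choose one of its vertices that moves in
another block. The chosen vertex is a joint between two active blocks. It moves in
only one of these two, so it is chosen only by the other. Hence $q$ active blocks
yield $q$ distinct joints between active blocks. But $q\ge1$ blocks of a chain have
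at most $q-1$ joints between them, a contradiction.
\end{proof}

\begin{theorem}\label{thm:chain}
For all $k\ge3$ and $N\ge1$, the unweighted graph $H(k,N)$ is $k$-colorable and has
maximum degree at most $2k-2$. It has a strong equilibrium of defect one and ratio
\[
1+\Big(\frac{3(k-1)}2+\frac1N\Big)^{-1}.
\]
Consequently $\rho_k\ge1+\frac2{3(k-1)}$, and in particular $\rho_3\ge\frac43$.
\end{theorem}

\begin{proof}
List the vertices block by block in the order $a_1,\dots,a_{k-1},b_2,\dots,b_{k-1}$,
skipping repetitions, and put the barring vertices last. Every vertex has at most
$k-1$ earlier neighbors, so the graph is $k$-colorable. Every vertex has at most one
neighbor of its own color and at most two of each other color. For at least one other
color it has at most one neighbor: take $\lambda_t(1)$ for $a_j^t$ and $b_j^t$ with
$j\ge2$, and $\lambda_1(k)$ for $a_1^1$. So the maximum degree is at most $2k-2$.

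Each block has $k-2$ conflicts and $2\binom{k-1}2$ cut edges. One color is barred at
each of $a_2^t,\dots,a_{k-1}^t$, and $k-j$ colors are barred at $b_j^t$ for $j\ge3$.
These account for $(k-2)+\binom{k-2}2=\binom{k-1}2$ further cut edges per block.
Nothing is barred at $a_1^1$ or at a joint, and $k-2$ colors are barred at $b_2^N$.
Thus
\[
M(\sigma)=N(k-2),\qquad S(\sigma)=3N\binom{k-1}2+(k-2).
\]
The result follows from Proposition~\ref{prop:chain} and \eqref{eq:ratio}.
\end{proof}

The network of Example~\ref{ex} is $H(3,1)$. The graph $H(3,N)$ is a chain of $N$
triangles with pendant vertices, so it is outerplanar. On it, $N$ of the $4N+1$
pairs of neighboring transmitters share a channel. A regulator could remove all this
interference, but no group of transmitters can change channels to the benefit of all
its members.

\section{An upper bound for equilibria of small defect}

We now show that defect one does not allow much worse examples. The proof removes the
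members of a coalition one at a time, a standard device for bounding the strong price
of anarchy; see \cite{GM09,FF}. We apply it to coalitions that exchange two colors
and contain no conflict, and we make no reference to an optimal coloring. Graphs may
be weighted in this section.

Fix a coloring $\sigma$. Let $V_i$ be the set of vertices of color $i$, and let
$E_{ij}$ be the set of edges between $V_i$ and $V_j$.

\begin{lemma}\label{lem:peel}
Let $\sigma$ be an SE and let $i\ne j$. Suppose that no conflict has both ends in
$X\subseteq V_i\cup V_j$. Then $\sum_{v\in X}c_v(\sigma)$ is at most the total weight
of the edges of $E_{ij}$ that have at least one end in $X$.
\end{lemma}

\begin{proof}
Let $Y\subseteq X$ be nonempty, and exchange the colors $i$ and $j$ on $Y$. Since $Y$
contains no conflict, the new cost of $v\in Y$ is the weight of the edges of $E_{ij}$
from $v$ to $V\setminus Y$. As $\sigma$ is an SE, this weight is at least
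$c_v(\sigma)$ for some $v\in Y$.

Start with $Y=X$. Choose such a vertex $v$, charge its cost to these edges, remove $v$
from $Y$, and repeat until $Y$ is empty. Only edges of $E_{ij}$ with an end in $X$
are charged. An edge with both ends in $X$ is charged only by the end that is removed
later. So no edge is charged twice.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\ge2$, and let $\sigma$ be a strong equilibrium of a weighted graph. If the
conflict graph of $\sigma$ is $t$-colorable, then the ratio of $\sigma$ is at most
\[
1+\frac{2t-1}{2t\,(k-1)} .
\]
In particular, if $\sigma$ has defect at most $d$, then its ratio is at most
$1+\frac{2d+1}{(2d+2)(k-1)}$.
\end{theorem}

\begin{proof}
Partition each $V_i$ into $t$ independent sets, some of which may be empty. Let $M_i$
be the weight of the conflicts inside $V_i$, and let $S_{ij}$ be the weight of
$E_{ij}$.

Fix $i\ne j$. Choose one part of $V_i$ and one part of $V_j$, uniformly and
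independently, and let $X$ be their union. Each vertex of $V_i\cup V_j$ lies in $X$
with probability $1/t$. Each edge of $E_{ij}$ has an end in $X$ with probability
$1-(1-1/t)^2=(2t-1)/t^2$. Taking expectations in Lemma~\ref{lem:peel} gives
\[
\frac{2(M_i+M_j)}{t}\le\frac{2t-1}{t^2}\,S_{ij}.
\]
Summing over all pairs $\{i,j\}$ yields $2t(k-1)M(\sigma)\le(2t-1)S(\sigma)$, and the
first claim follows from \eqref{eq:ratio}. For the second, a graph of maximum degree
at most $d$ is $(d+1)$-colorable.
\end{proof}

\begin{corollary}\label{cor}
Let $\rho_k^*$ be the strong price of anarchy over unweighted graphs of maximum degree
less than $2k$. For every $k\ge3$,
\[
\max\Big\{\frac1{\sqrt2\,k},\ \frac2{3(k-1)}\Big\}
\ \le\ \rho_k^*-1\ \le\ \frac3{4(k-1)} .
\]
The quotient of the upper bound by the lower bound is at most $9/8$, and it tends to
$3\sqrt2/4<1.07$ as $k\to\infty$.
\end{corollary}

\begin{proof}
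The lower bounds are Theorems~\ref{thm:main} and~\ref{thm:chain}. A vertex with fewer
than $2k$ neighbors sees some color at most once, so its cost in an NE is at most $1$.
Hence every SE has defect at most one, and Theorem~\ref{thm:upper} applies with $d=1$.
\end{proof}

\begin{remark}\label{rem}
In the same way, every SE of an unweighted graph of maximum degree $\Delta$ has defect
at most $\lfloor\Delta/k\rfloor$. So unweighted examples with ratio $1+(1-o(1))/k$, if
they exist, must have $\Delta/k\to\infty$.
\end{remark}

\section{Conclusions and future developments}

With two colors, cooperation halves the worst-case loss of the max $k$-cut game. We
have shown that this fails for every larger number of colors, and that
\[
\liminf_{k\to\infty}\,k(\rho_k-1)\ \ge\ \frac1{\sqrt2}.
\]
It fails even on unweighted graphs that have a conflict-free coloring, at equilibria
in which no player has more than one conflict.

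Two quantitative questions remain. The first is the value of $\rho_3$, now confined to
$[4/3,\,11/8]$. The second is whether $k(\rho_k^*-1)$ tends to $1/\sqrt2$, which would
make the graphs $G(s,g)$ asymptotically extremal among unweighted graphs of maximum
degree less than $2k$.

The main qualitative question is whether cooperation always recovers a fixed share of
the worst-case loss, however many colors there are. Theorem~\ref{thm:upper} proves
this for equilibria of bounded defect. We expect that the restriction is unnecessary,
but we have no proof.

\begin{conjecture}
There is $\varepsilon>0$ such that $\rho_k\le1+\frac{1-\varepsilon}{k-1}$ for all
$k\ge2$.
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{Aumann}
R.~J. Aumann, Acceptable points in general cooperative $n$-person games, in
\emph{Contributions to the Theory of Games IV}, Princeton University Press, 1959,
287--324.

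\bibitem{CFGM}
R.~Carosi, S.~Fioravanti, L.~Gual\`a and G.~Monaco, Coalition resilient outcomes in
max $k$-cut games, in \emph{SOFSEM 2019}, 94--107. arXiv:1810.09278.

\bibitem{CCW}
L.~J. Cowen, R.~H. Cowen and D.~R. Woodall, Defective colorings of graphs in surfaces:
partitions into subgraphs of bounded valency, \emph{J. Graph Theory} \textbf{10}
(1986), 187--195.

\bibitem{FF}
M.~Feldman and O.~Friedler, A unified framework for strong price of anarchy in
clustering games, in \emph{ICALP 2015}, Part II, 601--613.

\bibitem{GMMPR}
A.~Garuglieri, D.~Madeo, C.~Mocenni, G.~Palma and S.~Rinaldi, Optimal colorings of max
$k$-cut game, arXiv:2006.05464.

\bibitem{Gogoi}
H.~Gogoi, Social optimality does not imply coalitional stability in unweighted
Max-$k$-Cut games, arXiv:2610.04948.

\bibitem{GM09}
L.~Gourv\`es and J.~Monnot, On strong equilibria in the max cut game, in
\emph{WINE 2009}, 608--615.

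\bibitem{GM10}
L.~Gourv\`es and J.~Monnot, The max $k$-cut game and its strong equilibria, in
\emph{TAMC 2010}, 234--246.

\bibitem{Hoefer}
M.~Hoefer, \emph{Cost Sharing and Clustering under Distributed Competition}, PhD
thesis, University of Konstanz, 2007.

\bibitem{Karp}
R.~M. Karp, Reducibility among combinatorial problems, in \emph{Complexity of Computer
Computations}, Plenum, 1972, 85--103.

\bibitem{KPR}
J.~Kun, B.~Powers and L.~Reyzin, Anti-coordination games and stable graph colorings,
in \emph{SAGT 2013}, 122--133.

\end{thebibliography}

\end{document}
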